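\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\WB}{W_{\mathrm{B}}}
\newcommand{\Wacc}{W_{\mathrm{acc}}}
\newcommand{\Kp}{K_{\mathrm{prod}}}

\title{How many bits of a classical-quantum code\\ require collective decoding?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be a channel with a binary classical input and a finite-dimensional quantum output. Wilde, Landon-Cardinal, and Hayden showed that, in a polar code of length $N$ at the Holevo rate $I(W)$, about $N\cdot I(\Wacc)$ bits can be decoded in time $O(N^2)$ by coherently processing product measurements. Here $I(\Wacc)$ is the accessible information. We determine the optimal number of such bits, to first order in $N$, for decoders that perform one projective test per message bit. If the block error probability must be $o(1/N)$, it is $N\cdot I(\WB)$, where $I(\WB)$ is the Fuchs-Caves upper bound on the accessible information. This rate lies strictly between $I(\Wacc)$ and $I(W)$ whenever the two output states do not commute. Multilevel polar codes attain it at total rate $I(W)$, with error at most $2^{-N^\beta}$ for any $\beta<1/2$. Their entire decoder, including the collective tests, takes $O(N\log N)$ gates and arithmetic operations. The condition on the error is sharp: if an error $\varepsilon_N$ with $N\varepsilon_N\to\infty$ is allowed, then the Holevo rate is achievable with no collective test at all.
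\end{abstract}

\section{Introduction}

Arikan's polar codes \cite{A09} reach the symmetric capacity of any classical binary-input memoryless channel at a cost of $O(N\log N)$ operations for $N$ channel uses. Their decoder recovers the message one bit at a time, with a likelihood ratio test that depends on the bits already found.

Wilde and Guha \cite{WG13} carried these codes over to classical-quantum (cq) channels $W:x\to\rho_x$ and proved that they achieve the symmetric Holevo information $I(W)$. Each test then becomes a collective measurement on all $N$ outputs. Wilde, Landon-Cardinal, and Hayden \cite{WLH13} asked how many of the tests really have to be collective. They showed that about $N\cdot I(\Wacc)$ bits, where $I(\Wacc)$ is the accessible information, can be recovered in total time $O(N^2)$ by \emph{product tests}. In a product test, the receiver measures each output coherently, computes one decision bit from the outcomes, reads that bit, and undoes the computation. For the remaining $N(I(W)-I(\Wacc))$ bits they gave no efficient procedure, and they expected a collective strategy to be necessary.

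Later work has concentrated on the cost of collective tests. Belief propagation with quantum messages, introduced by Renes \cite{R17} and developed by Piveteau and Renes \cite{PR22}, decodes polar codes for pure-state channels. It takes $O(N\log N)$ operations for heralded mixtures of symmetric pure-state channels \cite{MPPR26}. For general mixed states there is a paired-measurement version, which is efficient but suboptimal \cite{BMP22,MBP24}. To our knowledge, the count $N\cdot I(\Wacc)$ for product tests has been neither improved nor shown to be optimal.

In this paper we find the optimal count. We consider \emph{successive decoders}, which perform one two-outcome projective test per message bit, as in Refs.~\cite{WG13,WLH13}. We write $K$ for the number of message bits, $\Kp$ for the number decoded by product tests, and $P_e$ for the block error probability. The \emph{density} of a code is its average fraction of ones. The symbol $I_p$ denotes Holevo or mutual information when the input equals one with probability $p$, so that $I=I_{1/2}$. The answer is the mutual information of a classical channel $\WB$ that we associate with $W$:
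\begin{equation}
I_p(\WB)=\frac{1}{\ln 2}\int_0^1\min\{s(1-p),\,p(1-s)\}\,J(s)\,ds .
\label{eq:answer}
\end{equation}
Here $J(s)$ is the symmetric logarithmic derivative (or Bures) Fisher information of the family $(1-s)\rho_0+s\rho_1$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $W$ be a cq channel with binary input and finite-dimensional output, let $0<p<1$, and let $0<\beta<1/2$.
\begin{enumerate}
\item[(a)] For all large powers of two $N$, there are multilevel polar codes of density $p+o(1)$, with successive decoders, such that
\[
K=N\big(I_p(W)+o(1)\big),\qquad \Kp=N\big(I_p(\WB)+o(1)\big),\qquad P_e\le 2^{-N^\beta}.
\]
The entire decoder runs in time $O(N\log N)$, where gates and arithmetic operations on $O(\log N)$-bit numbers have unit cost.
\item[(b)] Every sequence of codes of density $p+o(1)$, with successive decoders and $P_e=o(1/N)$, satisfies $\Kp\le N\big(I_p(\WB)+o(1)\big)$. This holds whatever the running time, and however product and collective tests are interleaved.
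\item[(c)] If $\rho_0$ and $\rho_1$ do not commute, then $I_p(\Wacc)<I_p(\WB)<I_p(W)$. Otherwise the three are equal.
\end{enumerate}
\end{theorem}

The setting of Ref.~\cite{WLH13} is $p=1/2$, with error $2^{-N^\beta}$. In that setting the least possible number of collective tests is therefore $N(I(W)-I(\WB))+o(N)$. For every noncommuting channel this is strictly fewer than in Ref.~\cite{WLH13}, but still linear in $N$. The time $O(N^2)$ for some of the bits also becomes $O(N\log N)$ for all of them.

The hypothesis $P_e=o(1/N)$ in part (b) marks a real threshold.

\begin{theorem}\label{thm:zeno}
Let $W$ and $p$ be as in Theorem~\ref{thm:main}, and suppose that $N\varepsilon_N\to\infty$. For all large powers of two $N$, there are codes of density $p+o(1)$, with successive decoders running in time $O(N\log N)$, such that
\[
\Kp=K=N\big(I_p(W)+o(1)\big),\qquad P_e\le\varepsilon_N .
\]
\end{theorem}

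The codes in these theorems combine several polar codes, so they differ from the single polar code of Ref.~\cite{WLH13}. We do not bound the time needed to design them or the speed at which the $o(1)$ terms vanish.

Several ingredients come from earlier work. The integral in (\ref{eq:answer}) is the upper bound on accessible information of Fuchs and Caves \cite{FC94}, called $L(t)$ in Section~3.5.3 of Ref.~\cite{F96} and implicit in Holevo's proof of his bound \cite{H73}. Theorem~\ref{thm:main} gives it an operational meaning. Our encoder uses multilevel polar coding \cite{SSSH13} and a sum of many code bits, as Abbe and Barron did for the Gaussian channel \cite{AB11}. Accumulating mutual information from small quadratic increments is the idea behind the incremental channel of Ref.~\cite{GSV05}. The collective bits are handled by concatenation: a joint measurement on short blocks, as in Ref.~\cite{CGZ16}, is placed inside the concatenated form of a polar code \cite{T12}. The converse uses the link between $\chi^2$ divergence and the less noisy order \cite{MP18}. Fisher information under separable measurements was studied by Gill and Massar \cite{GM00}, and partial transposition has been used to bound it, for example in Ref.~\cite{S26}. Theorem~\ref{thm:zeno} rests on the dragging of a state by repeated measurements \cite{AV80}.

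Two further results may be of interest. First, $N$ uses of $\WB$ are at least as informative as any measurement with positive partial transposes on $N$ outputs of $W$. It follows that a separable decoding measurement cannot achieve the Holevo capacity of any noncommuting binary-input channel. Second, for two pure states with overlap $F$, the rate (\ref{eq:answer}) at $p=1/2$ is simply $1-F^2$.

Section~\ref{sec:prelim} defines the information measures and the decoding model. Section~\ref{sec:FC} constructs $\WB$ and compares it with measurements. Section~\ref{sec:polar} reviews polar codes and proves parts (a) and (b) of Theorem~\ref{thm:main}. Section~\ref{sec:bosonic} treats the pure-loss bosonic channel, and Section~\ref{sec:zeno} proves Theorem~\ref{thm:zeno}. We end with some open questions. The appendix proves part (c).

\section{Preliminaries}\label{sec:prelim}

Let $W:x\to\rho_x$, with $x\in\{0,1\}$, have output dimension $d$. By restricting to the joint support we may assume that $\rho_0+\rho_1>0$. Put $\rho_s\equiv(1-s)\rho_0+s\rho_1$ and $\Delta\equiv\rho_1-\rho_0$. The Holevo information and the fidelity are
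\begin{equation}
I_p(W)\equiv H(\rho_p)-(1-p)H(\rho_0)-pH(\rho_1),\qquad F(W)\equiv\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1 .
\end{equation}
Entropies are in bits, and $h_2$ is the binary entropy. A classical channel is a cq channel with diagonal outputs, and its fidelity is its Bhattacharyya parameter. For a uniform input, the optimal (Helstrom) test is projective and errs with probability at most $F(W)/2$ \cite{WLH13}. The accessible information $I_p(\Wacc)$ is the largest mutual information obtainable by measuring one output. A POVM with finitely many outcomes attains it \cite{D78}.

For a classical binary-input channel $V$ and $0<s<1$, let $V_s\equiv(1-s)V(\cdot|0)+sV(\cdot|1)$. Its Fisher information is
\begin{equation}
J_V(s)\equiv\sum_{y:\,V_s(y)>0}\frac{\big(V(y|1)-V(y|0)\big)^2}{V_s(y)}
=\max_f\big\{2\Ex_1f-2\Ex_0f-\Ex_sf^2\big\},
\label{eq:fisher}
\end{equation}
where $f$ ranges over real functions and $\Ex_s$ is the expectation under $V_s$. The function $s\mapsto I_s(V)$ is continuous on $[0,1]$, vanishes at both ends, and has second derivative $-J_V(s)/\ln2$. Hence
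\begin{equation}
I_p(V)=\frac1{\ln2}\int_0^1\min\{s(1-p),\,p(1-s)\}\,J_V(s)\,ds .
\label{eq:green}
\end{equation}

A code maps a uniformly distributed message $u=u_1^K\in\{0,1\}^K$ to a word $x^N(u)$. Its density is $\frac1N\sum_t\Pr\{x_t=1\}$. The receiver may attach to each output $B_t$ a finite-dimensional ancilla $A_t$ in a fixed pure state, as is needed to implement a POVM coherently. We call $B_tA_t$ a \emph{site} and write $\sigma_u$ for the state of all the sites.

A \emph{successive decoder} is a family of projectors $\Pi_{u_1^i}$ on the sites, with $\Pi_{u_1^{i-1}0}+\Pi_{u_1^{i-1}1}=\id$. Having obtained $\hat u_1^{i-1}$, the receiver performs the projective test $\{\Pi_{\hat u_1^{i-1}0},\Pi_{\hat u_1^{i-1}1}\}$ and takes the outcome as $\hat u_i$. Thus
\begin{equation}
P_e=1-\Ex_u\Tr\big\{\Pi_{u_1^K}\cdots\Pi_{u_1}\,\sigma_u\,\Pi_{u_1}\cdots\Pi_{u_1^K}\big\}.
\end{equation}
A test is a \emph{product test} if its projectors have the form
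\begin{equation}
\sum_{y^N:\ f(y^N)=a}|y_1\rangle\langle y_1|\otimes\cdots\otimes|y_N\rangle\langle y_N|,\qquad a\in\{0,1\},
\label{eq:product}
\end{equation}
for some Boolean function $f$ and some orthonormal basis of each site. Any other test is \emph{collective}. The circuit in Figure~1 of Ref.~\cite{WLH13} performs a projection of the form (\ref{eq:product}). The bases may change from one test to the next, as they do in the small decoders of Section~6 of that paper. We let $\Kp$ be the number of indices $i$ whose test is a product test for every value of the earlier bits.

Running time is the number of one- and two-qubit gates and of arithmetic operations on $O(\log N)$-bit numbers. As in Refs.~\cite{A09,WLH13}, one likelihood ratio update counts as one operation. Counting only gates multiplies our time bounds by a factor polylogarithmic in $N$.

\section{The Fuchs-Caves Bound as a Classical Channel}\label{sec:FC}

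For $0<s<1$, the symmetric logarithmic derivative $L_s$ is the unique Hermitian solution of
\begin{equation}
\tfrac12(\rho_sL_s+L_s\rho_s)=\Delta,
\label{eq:sld}
\end{equation}
and $J(s)\equiv\Tr\{\Delta L_s\}=\Tr\{\rho_sL_s^2\}$. If $L_s|y\rangle=l_y|y\rangle$, then (\ref{eq:sld}) gives $\langle y|\Delta|y\rangle=l_y\langle y|\rho_s|y\rangle$. Measuring in an eigenbasis of $L_s$ therefore induces a classical channel whose Fisher information \emph{at the point $s$} equals $J(s)$ \cite{BC94}. In general no one measurement does this for all $s$. However, there is a classical channel that does.

Regard the Hermitian $d\times d$ matrices as a real vector space, with the symmetric bilinear forms
\begin{equation}
\langle\omega,\omega'\rangle_s\equiv\tfrac12\Tr\{\rho_s(\omega\omega'+\omega'\omega)\}.
\end{equation}
The forms for $s=0$ and $s=1$ are positive semidefinite, and their sum is positive definite. So there is a basis $\{\omega_z\}_{z=1}^{d^2}$ in which both are diagonal:
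\begin{equation}
\langle\omega_z,\omega_{z'}\rangle_x=k_x(z)\,\delta_{z,z'},\qquad k_x(z)\ge0,\qquad k_0(z)+k_1(z)=1 .
\label{eq:diag}
\end{equation}
Expand the identity as $\id=\sum_za_z\omega_z$ and define the \emph{Bures channel}
\begin{equation}
\WB(z|x)\equiv a_z^2\,k_x(z).
\end{equation}

\begin{lemma}\label{lem:WB}
$\WB$ is a classical channel, and $J_{\WB}(s)=J(s)$ for all $0<s<1$. Consequently (\ref{eq:answer}) holds.
\end{lemma}

\begin{proof}
We have $\sum_za_z^2k_x(z)=\langle\id,\id\rangle_x=1$ and
\begin{equation}
\Tr\{\rho_x\omega_z\}=\langle\id,\omega_z\rangle_x=a_zk_x(z).
\label{eq:mean}
\end{equation}
Equation (\ref{eq:sld}) says that $\langle\omega_z,L_s\rangle_s=\Tr\{\Delta\omega_z\}$ for every $z$. With $k_s\equiv(1-s)k_0+sk_1$, it follows that
\[
L_s=\sum_za_z\frac{k_1(z)-k_0(z)}{k_s(z)}\,\omega_z,\qquad
J(s)=\sum_za_z^2\frac{(k_1(z)-k_0(z))^2}{k_s(z)}=J_{\WB}(s).
\]
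Now apply (\ref{eq:green}).
\end{proof}

For $S\subseteq[N]$, let $\Gamma_S$ denote transposition of the outputs in $S$. A POVM $\{\Lambda_y\}$ on $N$ outputs is \emph{PPT} if $\Lambda_y^{\Gamma_S}\ge0$ for all $y$ and $S$. Every separable POVM is PPT. The next lemma is the main step of the converse. It allows arbitrary correlations among the channel inputs.

\begin{lemma}\label{lem:ppt}
Let a bit $U$ and a word $X^N$ have any joint distribution. Let $Y$ be the outcome of a finite PPT POVM on $\rho_{X^N}\equiv\rho_{X_1}\otimes\cdots\otimes\rho_{X_N}$, and let $Z^N$ be the output of $N$ uses of $\WB$ on $X^N$. Then
\begin{equation}
I(U;Y)\le I(U;Z^N).
\end{equation}
\end{lemma}

\begin{proof}
We first show that for every real function $f$ there is a real function $g$ such that, for all $x^N$,
\begin{equation}
\Ex[g(Z^N)|x^N]=\Ex[f(Y)|x^N],\qquad \Ex[g(Z^N)^2|x^N]\le\Ex[f(Y)^2|x^N].
\label{eq:moments}
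\end{equation}
Expand the Hermitian operator $\hat f\equiv\sum_yf(y)\Lambda_y$ with real coefficients as
\[
\hat f=\sum_{z^N}b(z^N)\,\omega_{z_1}\otimes\cdots\otimes\omega_{z_N}.
\]
Set $g(z^N)\equiv b(z^N)/\prod_ta_{z_t}$ when the denominator is nonzero. The other values of $z^N$ never occur. By (\ref{eq:mean}),
\[
\Ex[g(Z^N)|x^N]=\sum_{z^N}b(z^N)\prod_ta_{z_t}k_{x_t}(z_t)=\Tr\{\rho_{x^N}\hat f\}=\Ex[f(Y)|x^N].
\]

For the second moment, note that $\Tr\{\rho_x^T\omega_z^T\omega_{z'}^T\}=\Tr\{\rho_x\omega_{z'}\omega_z\}$. The average of this number and $\Tr\{\rho_x\omega_z\omega_{z'}\}$ is $k_x(z)\delta_{z,z'}$, by (\ref{eq:diag}). Taking this average independently at every output gives
\begin{equation}
\frac1{2^N}\sum_{S\subseteq[N]}\Tr\big\{\rho_{x^N}^{\Gamma_S}(\hat f^{\Gamma_S})^2\big\}
=\sum_{z^N}b(z^N)^2\prod_tk_{x_t}(z_t)\ \ge\ \Ex[g(Z^N)^2|x^N].
\label{eq:average}
\end{equation}
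For each $S$, the operators $\Lambda_y^{\Gamma_S}$ form a POVM, so that
\[
\sum_yf(y)^2\Lambda_y^{\Gamma_S}-(\hat f^{\Gamma_S})^2
=\sum_y\big(f(y)-\hat f^{\Gamma_S}\big)\Lambda_y^{\Gamma_S}\big(f(y)-\hat f^{\Gamma_S}\big)\ge0 .
\]
Also $\rho_{x^N}^{\Gamma_S}\ge0$, because $\rho_{x^N}$ is a product state. Each trace in (\ref{eq:average}) is thus at most
\[
\sum_yf(y)^2\Tr\{\rho_{x^N}^{\Gamma_S}\Lambda_y^{\Gamma_S}\}=\sum_yf(y)^2\Tr\{\rho_{x^N}\Lambda_y\}=\Ex[f(Y)^2|x^N].
\]
This proves (\ref{eq:moments}).

We may assume that $U$ is not constant. Averaging (\ref{eq:moments}) over $X^N$ gives the same relations conditioned on $U=0$ and on $U=1$. By the variational formula in (\ref{eq:fisher}), the channel $U\to Z^N$ has at least the Fisher information of the channel $U\to Y$ at every $s$. The lemma follows from (\ref{eq:green}).
\end{proof}

Suppose that a code of density $p$ is decoded by a single PPT measurement with outcome $Y$. Apply Lemma~\ref{lem:ppt} to each message bit, conditioned on the earlier ones. The chain rule gives $I(u;Y)\le I(u;Z^N)\le N\cdot I_p(\WB)$. By Fano's inequality and Theorem~\ref{thm:main}(c), such decoders stay strictly below the Holevo capacity when $\rho_0$ and $\rho_1$ do not commute. For two pure states and the smaller class of local operations with classical communication, Shor \cite{Shor04} proved the sharper statement that nothing is gained over measuring the outputs separately.

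\section{Decoding Multilevel Polar Codes}\label{sec:polar}

\subsection{Review}

Let $n$ be a power of two. Arikan's matrix $G_n$ is the $(\log_2n)$-fold Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, with its rows in bit-reversed order. Suppose that $u_1^n$ is uniform and $u_1^nG_n$ is sent over $n$ uses of a binary-input cq channel $V$. The synthesized channel $V_n^{(i)}$ has input $u_i$, and its output consists of $u_1^{i-1}$ and the $n$ channel outputs. The good set is
\begin{equation}
\mathcal G_n(V,\beta)\equiv\big\{i\in[n]:F(V_n^{(i)})<2^{-n^\beta}\big\}.
\end{equation}
The polarization theorem \cite{AT09,WG13} states that, for every such $V$ and every $0<\beta<1/2$,
\begin{equation}
\lim_{n\to\infty}\tfrac1n|\mathcal G_n(V,\beta)|=I(V).
\label{eq:polarization}
\end{equation}
If $\widetilde V$ is obtained by measuring the output of $V$, then $\mathcal G_n(\widetilde V,\beta)\subseteq\mathcal G_n(V,\beta)$, since measurement cannot decrease fidelity. This inclusion is the key observation of Ref.~\cite{WLH13}.

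For $N=nM$, multiplication by $G_N$ can be done in two stages \cite{A09,T12}. Cut the input into $n$ consecutive segments of length $M$, and multiply the $i$th segment by $G_M$ to get a word $c^{(i)}$. Then, for each $b\in[M]$, the $b$th block of $n$ consecutive output bits is $(c^{(1)}_b,\ldots,c^{(n)}_b)G_n$.

For a classical channel and length $M$, Arikan's algorithm \cite{A09} computes the log-likelihood ratios of all $M$ bits in order, each given the earlier bits, in $O(M\log M)$ operations. Each ratio is the root of a binary tree whose $M$ leaves are the ratios of the channel outputs. The internal nodes apply one of the maps
\begin{equation}
(\lambda,\lambda')\mapsto\ln\frac{1+e^{\lambda+\lambda'}}{e^\lambda+e^{\lambda'}},\qquad
(\lambda,\lambda')\mapsto\lambda'\pm\lambda,
\label{eq:updates}
\end{equation}
with signs determined by the earlier bits. These maps are $1$-Lipschitz in each argument.

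Finally, Sen's union bound \cite{Sen11} states that, for a state $\sigma$ and projectors $\Pi_1,\ldots,\Pi_K$,
\begin{equation}
1-\Tr\{\Pi_K\cdots\Pi_1\sigma\Pi_1\cdots\Pi_K\}\le2\Big(\sum_i\Tr\{(\id-\Pi_i)\sigma\}\Big)^{1/2}.
\label{eq:sen}
\end{equation}

\subsection{Splitting the Input into Weak Levels}

The eigenbasis of $L_s$ is the best measurement for detecting a small change in the input probability near $s$. We therefore arrange for the receiver to learn each channel input in many small steps, and to change basis after each step.

Let $v_1,\ldots,v_m$ be independent uniform bits, let $\xi_j\equiv2v_j-1$, and let the channel input be
\begin{equation}
X=\tau(v_1^m)\equiv\begin{cases}1&\text{if }\xi_1+\cdots+\xi_m>\theta,\\0&\text{otherwise.}\end{cases}
\end{equation}
A sum of $r$ independent uniform signs takes no value with probability above $(r+1)^{-1/2}$. We can thus choose a non-integer $\theta$ for which $p_m\equiv\Pr\{X=1\}$ is within $m^{-1/2}$ of $p$. For $p=1/2$ and odd $m$, we can take $\tau$ to be the majority function.

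Let $s(v_1^j)\equiv\Pr\{X=1|v_1^j\}$. The $j$th \emph{level} is the cq channel from $v_j$ to the earlier bits and the channel output:
\begin{equation}
W_j:v_j\to\sum_{v_1^{j-1}}2^{-(j-1)}|v_1^{j-1}\rangle\langle v_1^{j-1}|\otimes\rho_{s(v_1^j)} .
\end{equation}
The chain rule gives $\sum_jI(W_j)=I_{p_m}(W)$. Let $\widetilde W_j$ be the classical channel obtained by reading $v_1^{j-1}$ and then measuring in an eigenbasis of $L_{s(v_1^{j-1})}$. If $s(v_1^{j-1})\in\{0,1\}$, any basis may be used.

\begin{lemma}\label{lem:levels}
The measured levels satisfy
\begin{equation}
0\le I_{p_m}(\WB)-\sum_{j=1}^mI(\widetilde W_j)\le\frac{33}{\sqrt m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the output of $\WB$ on $X$, so that $I_{p_m}(\WB)=\sum_jI(v_j;Z|v_1^{j-1})$. The first inequality follows from Lemma~\ref{lem:ppt} with $N=1$.

The mutual information between a uniform sign $\xi$ and an observation $Y$ is $\Ex\gamma(\Ex[\xi|Y])/\ln2$, where
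\[
\gamma(t)\equiv\tfrac12\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .
\]
Since $\gamma(1)=\ln2<0.7$, we have $t^2/2\le\gamma(t)\le t^2/2+t^4/5$ on $[-1,1]$.

Condition on $v_1^{j-1}$, and write $s=s(v_1^{j-1})$ and $s(v_1^j)=s+\mu\xi_j$. If $s\in\{0,1\}$, then $\mu=0$ and nothing is learned about $\xi_j$. Otherwise, let $Y$ be the output of any classical channel $V$ on $X$. Then
\[
\Ex[\xi_j|Y=y]=\mu\,\frac{V(y|1)-V(y|0)}{V_s(y)},
\]
and this has second moment $\mu^2J_V(s)$. The second moment equals $\mu^2J(s)$ both for $\WB$ and for the measurement of $L_s$. Using the upper bound on $\gamma$ for the former and the lower bound for the latter, we get
\begin{equation}
I(v_j;Z|v_1^{j-1})-I(\widetilde W_j)\le\frac{\Ex\big(\Ex[\xi_j|Z,v_1^{j-1}]\big)^4}{5\ln2}\le\frac{\Ex\,t_j^4}{5\ln2},
\qquad t_j\equiv\Ex[\xi_j|X,v_1^{j-1}].
\label{eq:loss}
\end{equation}
The last step is Jensen's inequality, as $Z$ depends on $v_1^m$ only through $X$.

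It remains to bound $\Ex\,t_j^4$. Let $r\equiv m-j+1$, $\Sigma\equiv\xi_1+\cdots+\xi_{j-1}$, and $R\equiv\xi_j+\cdots+\xi_m$. Given $v_1^{j-1}$ with $0<s<1$, the events $X=1$ and $X=0$ contribute $\mu^4/s^3$ and $\mu^4/(1-s)^3$ to the fourth moment. So the moment is at most twice the contribution of an event of probability at most $1/2$. We take this event to be $X=1$ if $\Sigma<\theta$, and $X=0$ if $\Sigma>\theta$. In both cases it implies $|R|>|\Sigma-\theta|$.

By symmetry among the last $r$ signs, $t_j=\Ex[R/r\,|X,v_1^{j-1}]$. Jensen's inequality now gives
\begin{equation}
\Ex\,t_j^4\le\frac2{r^4}\,\Ex\big[R^4\,\mathbf 1\{|\Sigma-\theta|<|R|\}\big]
\le\frac{2\,\Ex|R|^5}{r^4\sqrt j}\le\frac{14}{r^{3/2}\sqrt j}.
\end{equation}
For the middle inequality, $\Sigma$ is independent of $R$, and at most $|R|$ of its values lie in an open interval of length $2|R|$. Each has probability at most $j^{-1/2}$. For the last inequality, $(\Ex|R|^5)^2\le\Ex R^4\,\Ex R^6\le45r^5$.

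Separating the terms with $j>m/2$ from the rest, we find
\[
\sum_{j=1}^m\frac1{(m-j+1)^{3/2}\sqrt j}\le\zeta(3/2)\sqrt{\frac2m}+\frac4m\le\frac8{\sqrt m}.
\]
Summing (\ref{eq:loss}) over $j$ completes the proof, since $14\cdot8/(5\ln2)<33$.
\end{proof}

\subsection{Main Result: Achievability}

\begin{proposition}\label{prop:code}
Fix $W$, $p$, and $\beta$ as in Theorem~\ref{thm:main}, and fix $0<\delta<1$. For all sufficiently large powers of two $N$, there is a code with a successive decoder such that:
\begin{enumerate}
\item[(i)] the density, $K/N$, and $\Kp/N$ are within $\delta$ of $p$, $I_p(W)$, and $I_p(\WB)$, respectively;
\item[(ii)] $P_e\le2^{-N^\beta}$;
\item[(iii)] the decoding time is at most $c_0N\log N+CN$, where $c_0$ is an absolute constant and $C$ does not depend on $N$.
\end{enumerate}
The same is true with the condition on $K/N$ replaced by $K=\Kp$.
\end{proposition}

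\begin{proof}
\emph{Parameters.} By Lemma~\ref{lem:levels} and continuity in $p$, we can fix $m$ so that $p_m$, $\sum_jI(W_j)$, and $\sum_jI(\widetilde W_j)$ are within $\delta/3$ of $p$, $I_p(W)$, and $I_p(\WB)$. Put
\[
\mathcal P_j\equiv\mathcal G_n(\widetilde W_j,1/4)\ \subseteq\ \mathcal A_j\equiv\mathcal G_n(W_j,1/4),\qquad\kappa\equiv2^{-n^{1/4}}.
\]
By (\ref{eq:polarization}), we can fix $n$ so that $\frac1n\sum_j|\mathcal A_j|$ and $\frac1n\sum_j|\mathcal P_j|$ are within $2\delta/3$ of $I_p(W)$ and $I_p(\WB)$, and so that $h_2(\kappa)\le\delta/7$. In particular, $\sum_j|\mathcal A_j|\le2n$. Let $M\equiv N/n$, and fix $\beta'$ with $\beta<\beta'<1/2$.

\emph{Encoder.} The sender forms $m$ polar codewords $v^{(j)}=u^{(j)}G_N$ and transmits
\begin{equation}
x_t=\tau\big(v^{(1)}_t,\ldots,v^{(m)}_t\big),\qquad t\in[N].
\end{equation}
Call the $i$th length-$M$ segment of $u^{(j)}$ the \emph{layer} $(j,i)$, and let $c^{(j,i)}$ be its product with $G_M$. Layers are decoded in lexicographic order. A layer is \emph{active} if $i\in\mathcal A_j$. All bits of the other layers are frozen, as are some bits of the active layers. For now we take the frozen bits to be uniform and known to the receiver. Then all the bits $c_b^{(j,i)}$ are independent and uniform, so the $M$ blocks of $n$ channel uses are independent and identically distributed.

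\emph{Block measurements.} Fix an active layer $(j,i)$ and write $c=c^{(j,i)}$. In block $b$, consider the channel from $c_b$ to the $n$ outputs together with the bits $c_b^{(j',i')}$ of the earlier layers. Up to a relabeling of these bits, it is $(W_j)_n^{(i)}$. We define a projective measurement of the block, depending on the earlier layers, whose outcome $\hat c_b$ estimates $c_b$.
\begin{itemize}
\item If $i\in\mathcal P_j$, use for each output the basis prescribed by $\widetilde W_j$. Group the resulting product vectors according to the maximum likelihood decision for $(\widetilde W_j)_n^{(i)}$.
\item If $i\in\mathcal A_j\setminus\mathcal P_j$, use the Helstrom test for $(W_j)_n^{(i)}$.
\end{itemize}
Suppose that these measurements act on the undisturbed outputs, with the earlier layers known correctly. Then the errors $\hat c_b\oplus c_b$ are independent across blocks. They have a common probability $\kappa_{j,i}\le\kappa$.

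\emph{Tests.} Suppose that $\kappa_{j,i}>0$, and let $V$ be the binary symmetric channel with this crossover probability. The information bits of the layer are those indexed by $\mathcal G_M(V,\beta')$. For such a bit $u_l$, let $\lambda_l$ be Arikan's log-likelihood ratio for $V$, as a function of $\hat c$ and the earlier bits of the layer. The decision is the sign of $\lambda_l$, computed with every leaf and every update (\ref{eq:updates}) rounded to within $1/(2M)$. The tree has fewer than $2M$ nodes, so the accumulated rounding error is less than one. All the numbers have magnitude $O(M)$, so $O(\log N)$ bits suffice. If $\kappa_{j,i}=0$, all $M$ bits carry information and the decisions are the entries of $\hat cG_M^{-1}$.

The test for $u_l$ has one projector for each decision. It is the sum of the joint projectors of the block measurements over all $\hat c$ leading to that decision. When $i\in\mathcal P_j$, this is a product test.

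By (\ref{eq:polarization}), each active layer has between $(1-\delta/6)M$ and $M$ information bits once $M$ is large. There are at most $2n$ active layers. So $K/N$ is within $\delta$ of $I_p(W)$, and the layers with $i\in\mathcal P_j$ carry a rate within $\delta$ of $I_p(\WB)$. This gives the lower bound on $\Kp/N$. The upper bound follows from (ii) and the converse in Section~\ref{sec:converse}, because the density will tend to $p_m$ and $I_{p_m}(\WB)$ is within $2\delta/3$ of $I_p(\WB)$ for large $m$.

\emph{Error probability.} Consider the test for $u_l$ on the undisturbed outputs, with the earlier bits correct. It never errs if $\kappa_{j,i}=0$. Otherwise it errs only if $(-1)^{u_l}\lambda_l\le1$. By linearity of $G_M$, the quantity $(-1)^{u_l}\lambda_l$ depends only on the error pattern $\hat c\oplus c$. It therefore has the same distribution as on $M$ uses of $V$, even if the pattern is correlated with $c$. On that channel, $\Ex\exp(-(-1)^{u_l}\lambda_l/2)=F(V_M^{(l)})$. By Markov's inequality, the test errs with probability at most $e^{1/2}F(V_M^{(l)})\le2\cdot2^{-M^{\beta'}}$.

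There are at most $2N$ tests. By (\ref{eq:sen}) and concavity of the square root, the block error averaged over the frozen bits is at most $4(N2^{-M^{\beta'}})^{1/2}$. The density, as a function of the frozen bits, is a conditional mean of $\frac1N\sum_tx_t$. It has mean $p_m$ and variance at most $1/(4N)$. By the inequalities of Markov and Chebyshev, some choice of frozen bits has at most twice the average error and has density within $N^{-1/2}$ of $p_m$. Fix this choice. Then (i) and (ii) hold for large $N$.

\emph{Running time.} All the tests of one layer are diagonal in a common basis, so they can share a single coherent computation. The receiver rotates each block into its measurement basis and computes $\hat c$ into a work register. It then runs Arikan's algorithm reversibly, keeping all intermediate values. Each decision bit is copied out and measured when it is reached, and the measured value controls the later steps. At the end of the layer, the receiver reverses the computation and the rotations. The effect on the channel outputs is exactly the product of the projectors for the observed decisions.

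The block rotations belong to a finite set that depends only on $W$, $p$, $m$, and $n$. So all operations within blocks cost $CN$ in total. Arikan's algorithm, and the re-encoding of the decoded layer, cost $O(M\log M)$ for each of at most $2n$ active layers. This is $O(N\log N)$ with an absolute constant. The words $c^{(j,i)}$ of inactive layers are fixed in advance. This proves (iii).

For the last assertion, repeat the construction with $\mathcal A_j$ replaced by $\mathcal P_j$.
\end{proof}

To obtain Theorem~\ref{thm:main}(a), let $\delta$ tend to zero with $N$, so slowly that Proposition~\ref{prop:code} applies and $C\le\log N$.

\subsection{Main Result: Converse}\label{sec:converse}

Consider any code and any successive decoder. Let
\begin{equation}
e_i\equiv\Ex_u\Tr\{(\id-\Pi_{u_1^i})\sigma_u\}
\end{equation}
be the error probability of the $i$th test on the undisturbed outputs, given the correct earlier bits. Sen's bound controls $P_e$ in terms of the $e_i$. We need an estimate in the other direction.

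\begin{lemma}\label{lem:reverse}
For every $i$, we have $e_i\le KP_e$.
\end{lemma}

\begin{proof}
Fix $u$, let $\psi_0$ purify $\sigma_u$, and put $\psi_l\equiv\Pi_{u_1^l}\psi_{l-1}$. Then $\|\psi_{l-1}-\psi_l\|^2=\|\psi_{l-1}\|^2-\|\psi_l\|^2$. Since $(\id-\Pi_{u_1^i})\psi_i=0$,
\[
\|(\id-\Pi_{u_1^i})\psi_0\|^2\le\|\psi_0-\psi_i\|^2\le i\sum_{l\le i}\|\psi_{l-1}-\psi_l\|^2\le K\big(1-\|\psi_K\|^2\big).
\]
Now average over $u$.
\end{proof}

\begin{proposition}\label{prop:converse}
Consider a code of density $p$ with a successive decoder, and let $\bar e$ be the average of $e_i$ over the bits decoded by product tests. Then
\begin{equation}
\Kp\big(1-h_2(\bar e)\big)\le N\cdot I_p(\WB).
\end{equation}
\end{proposition}

\begin{proof}
Let $Z^N$ be the output of $N$ uses of $\WB$ on the codeword. Suppose that bit $i$ is decoded by a product test. Let $Y_i$ be the outcome of this test on the undisturbed outputs, given the correct earlier bits. Taking the expectation of (\ref{eq:product}) in the initial state of the ancillas gives a separable POVM on the channel outputs. Fano's inequality and Lemma~\ref{lem:ppt}, applied for each value of $u_1^{i-1}$, yield
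\[
1-h_2(e_i)\le I(u_i;Y_i|u_1^{i-1})\le I(u_i;Z^N|u_1^{i-1}).
\]
The outcomes $Y_i$ may come from incompatible measurements, but $Z^N$ is the same random variable for every $i$. We can therefore sum over the product tests, add the nonnegative terms for the other bits on the right, and use the chain rule:
\[
\Kp\big(1-h_2(\bar e)\big)\le I(u;Z^N)\le\sum_{t=1}^NI(x_t;Z_t)\le N\cdot I_p(\WB).
\]
Here we also used that $\WB$ is memoryless, and that $h_2$ and $s\mapsto I_s(\WB)$ are concave.
\end{proof}

There are only $2^N$ words, so $1-P_e\le2^{N-K}$, and $P_e<1/2$ forces $K\le N$. If $P_e=o(1/N)$, then Lemma~\ref{lem:reverse} gives $\bar e=o(1)$. Theorem~\ref{thm:main}(b) follows from Proposition~\ref{prop:converse} and continuity in $p$.

The same conclusion holds, however slowly $P_e$ decays, for any decoder whose product tests have vanishing error on the undisturbed outputs. This covers every successive decoder whose reliability is proved through (\ref{eq:sen}).

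\section{Decoding the Pure-Loss Bosonic Channel}\label{sec:bosonic}

Suppose that $\rho_0$ and $\rho_1$ are distinct pure states, with $F^2=\Tr\{\rho_0\rho_1\}$. Substitution in (\ref{eq:sld}) shows that
\begin{equation}
L_s=\frac{\id-\rho_0}{s}-\frac{\id-\rho_1}{1-s},\qquad J(s)=\frac{1-F^2}{s(1-s)}.
\end{equation}
This is the Fisher information of an erasure channel with erasure probability $F^2$. Hence
\begin{equation}
I_p(\WB)=(1-F^2)\,h_2(p).
\end{equation}
The maximum is at $p=1/2$. For pure states, the bound $\Kp\le N(1-F^2+o(1))$ at error $o(1/N)$ therefore needs no assumption on the density.

Binary phase-shift keying over a pure-loss channel delivers the coherent states $|\pm\alpha\rangle$, which span a two-dimensional space. With received mean photon number $E=|\alpha|^2$, their overlap is $F=e^{-2E}$. The Holevo rate and the product rate of Ref.~\cite{WLH13} are
\begin{equation}
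\chi(E)=h_2\Big(\frac{1+e^{-2E}}2\Big),\qquad I_{\mathrm{Hel}}(E)=1-h_2\Big(\frac{1-\sqrt{1-e^{-4E}}}2\Big).
\end{equation}
By Theorem~\ref{thm:main}, the optimal product rate at error $o(1/N)$ is $1-e^{-4E}$. Table~\ref{tab:bpsk} compares the resulting fractions of collective tests.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
Mean photon number $E$ & $1$ & $10^{-1}$ & $10^{-2}$ & $10^{-8}$\\\hline
Ref.~\cite{WLH13}: $1-I_{\mathrm{Hel}}(E)/\chi(E)$ & $2.9\%$ & $42.3\%$ & $64.5\%$ & $89.7\%$\\
Optimal: $1-(1-e^{-4E})/\chi(E)$ & $0.5\%$ & $24.8\%$ & $51.1\%$ & $85.7\%$
\end{tabular}
\caption{The asymptotic fraction of message bits decoded by collective tests, at rate $\chi(E)$ and block error $o(1/N)$.}
\label{tab:bpsk}
\end{table}

As $E\to0$, the product rate improves from about $2E/\ln2$ to about $4E$, a factor of $2\ln2\approx1.39$. As $E\to\infty$, the collective rate falls from about $(E/\ln2)e^{-4E}$ to about $(1-\frac1{2\ln2})e^{-4E}$. In that limit the number of collective tests is reduced by an unbounded factor.

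\section{Decoding without Collective Tests}\label{sec:zeno}

Lemma~\ref{lem:reverse} loses a factor of $K$ because a long sequence of almost certain tests can move a state a long way. We now use this effect to prove Theorem~\ref{thm:zeno}. The tests for a small part of the message will also carry out, in small steps, the entangling gates needed to decode the rest.

\begin{proof}[Proof of Theorem~\ref{thm:zeno}]
We may assume that $\rho_0\ne\rho_1$, so that $I_p(\WB)>0$. Fix $\delta=2^{-k}\le I_p(\WB)/2$, and divide the channel uses into $2^k$ parts of length $N_0=\delta N$. On one part, the \emph{carrier}, use the code of Proposition~\ref{prop:code} that has only product tests. It has $K_0\ge N_0I_p(\WB)/2$ message bits. On each of the other parts, which together form the \emph{main code}, use the code of rate at least $I_p(W)-\delta$. Take $\beta=1/4$, so that each part has error at most $\epsilon_0\equiv2^{-N_0^{1/4}}$.

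\emph{Reduction to a bounded number of reflections.} Using the local ancillas, we may treat each output as a register of qubits. Each block rotation in the main decoder is then a circuit of bounded size, made of single-qubit gates and controlled-$Z$ gates \cite{B95}. Run these circuits in parallel over the blocks, padded to a common length. The main decoder becomes a sequence of three kinds of step, each depending only on bits already decoded:
\begin{itemize}
\item tensor products of single-site unitaries;
\item rounds of controlled-$Z$ gates, each equal to a reflection $\id-2P$ with $P$ a projector diagonal in the computational basis;
\item tests diagonal in the computational basis.
\end{itemize}
The number of layers is bounded, so the number $D$ of reflections does not depend on $N$. Move all the single-site unitaries to the end, conjugating the steps that they pass, and discard them there. The outcome probabilities do not change. Every test is now a product test, and every $P$ is diagonal in a product basis. It remains to remove the reflections.

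\emph{A reflection from projections.} Let $T\equiv\lfloor K_0/D\rfloor$, which grows linearly in $N$. Add one qubit in the state $|0\rangle$ to the ancilla of one site of the main code. For $1\le t\le T$, define
\[
|\varphi_t\rangle\equiv\cos(\pi t/T)|0\rangle+\sin(\pi t/T)|1\rangle,\qquad
Q_t\equiv P\otimes\big(\id-|\varphi_t\rangle\langle\varphi_t|\big).
\]
Each $Q_t$ is a projector diagonal in a product basis. Since $|\varphi_T\rangle=-|0\rangle$, every vector $\psi$ satisfies
\begin{equation}
(\id-Q_T)\cdots(\id-Q_1)\,\big(\psi\otimes|0\rangle\big)=\big[(\id-P)-\cos^T(\pi/T)\,P\big]\psi\otimes|0\rangle .
\label{eq:drag}
\end{equation}
For large $T$, the operator in brackets is within $1-\cos^T(\pi/T)\le\pi^2/(2T)$ of $\id-2P$ in norm.

\emph{The decoder.} In place of each reflection, the receiver decodes the next $T$ bits of the carrier, with modified tests. If the carrier's own test for the $t$th of these bits is $\{\Pi_0,\Pi_1\}$, the modified test has projectors
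\begin{equation}
\Pi'_a\equiv\Pi_a\otimes(\id-Q_t)+(\id-\Pi_a)\otimes Q_t,\qquad a\in\{0,1\}.
\end{equation}
Its outcome is the parity of the carrier's decision and the outcome of $Q_t$, so it is a product test. Any carrier bits left over are decoded at the end by their own tests. With the message bits listed in the order in which they are tested, this is a successive decoder with $\Kp=K$.

\emph{Error probability.} Fix the messages $u$ of the main code and $w$ of the carrier. Let $\epsilon(u)$ be the error probability of the original main decoder on $u$. Let $\phi$ purify the carrier's output, and let $e_l(w)$ be the error probability of the carrier's $l$th test on $\phi$. If $a$ is the correct outcome of this test, then for any vector $\psi'$ of the remaining systems with $\|\psi'\|\le1$,
\[
\big\|\Pi'_a(\phi\otimes\psi')-\phi\otimes(\id-Q_t)\psi'\big\|
=\big\|(\id-\Pi_a)\phi\otimes(2Q_t-\id)\psi'\big\|\le\sqrt{e_l(w)} .
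\]
The same holds for a leftover bit, with $Q_t=0$.

The success probability is the squared norm of the vector obtained by applying all the correct projectors in order. All these operators are contractions. We may thus replace each $\Pi'_a$ by $\id-Q_t$, and then each group (\ref{eq:drag}) by its reflection, adding up the errors in norm. The norm is at least
\[
\sqrt{1-\epsilon(u)}-\frac{D\pi^2}{2T}-\sum_{l=1}^{K_0}\sqrt{e_l(w)} .
\]
Use $1-y^2\le2(1-y)$, average over the messages, and apply Lemma~\ref{lem:reverse} to the carrier. This gives
\begin{equation}
P_e\le2^{k+1}\epsilon_0+\frac{D\pi^2}{T}+2K_0\sqrt{K_0\epsilon_0}\le\frac{C'}N
\end{equation}
for large $N$, where $C'$ does not depend on $N$.

\emph{Running time and rate.} The $T$ tests of a group all commute with $P$. The bit indicating $P$ can therefore be computed once, in time $O(N)$, and uncomputed at the end of the group. Each modified test adds $O(1)$ gates to the carrier's decoder. The remaining tests are implemented layer by layer, as in Proposition~\ref{prop:code}. The total time is at most $c_0N\log N+C''N$, with $C''$ independent of $N$.

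The density is within $\delta$ of $p$, and the rate is within $2\delta$ of $I_p(W)$. To finish, let $\delta$ tend to zero so slowly that the above bounds apply, $C'\le N\varepsilon_N$, and $C''\le\log N$.
\end{proof}

\section{Conclusion}

For successive decoders on binary-input cq channels with finite-dimensional output, we have found how many collective tests are needed at the Holevo rate. At density $1/2$ and block error $o(1/N)$, the number is $N(I(W)-I(\WB))+o(N)$, and it can be attained with error $2^{-N^\beta}$. When an error $\varepsilon_N$ with $N\varepsilon_N\to\infty$ is allowed, the number is zero. In both cases the whole decoder can run in time $O(N\log N)$.

Some questions remain. The construction of $\WB$ diagonalizes two quadratic forms at once, so it does not extend directly to larger input alphabets. We have not determined the trade-off when $NP_e$ tends to a positive constant. We also do not know how close a single separable or PPT measurement can come to the rate $I(\WB)$.

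\begin{thebibliography}{99}
\bibitem{AB11} E. Abbe and A. Barron. Polar coding schemes for the AWGN channel. In \emph{Proc. IEEE ISIT}, 2011.
\bibitem{AV80} Y. Aharonov and M. Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D}, 21:2235, 1980.
\bibitem{A09} E. Arikan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inf. Theory}, 55(7):3051--3073, 2009.
\bibitem{AT09} E. Arikan and E. Telatar. On the rate of channel polarization. In \emph{Proc. IEEE ISIT}, 2009.
\bibitem{B95} A. Barenco et al. Elementary gates for quantum computation. \emph{Phys. Rev. A}, 52:3457, 1995.
\bibitem{BMP22} S. Brandsen, A. Mandal, and H. D. Pfister. Belief propagation with quantum messages for symmetric classical-quantum channels. arXiv:2207.04984.
\bibitem{BC94} S. L. Braunstein and C. M. Caves. Statistical distance and the geometry of quantum states. \emph{Phys. Rev. Lett.}, 72:3439, 1994.
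\bibitem{CGZ16} H. W. Chung, S. Guha, and L. Zheng. Superadditivity of quantum channel coding rate with finite blocklength joint measurements. arXiv:1310.3793.
\bibitem{D78} E. B. Davies. Information and quantum measurement. \emph{IEEE Trans. Inf. Theory}, 24(5):596--599, 1978.
\bibitem{F96} C. A. Fuchs. \emph{Distinguishability and Accessible Information in Quantum Theory}. PhD thesis, University of New Mexico, 1996. arXiv:quant-ph/9601020.
\bibitem{FC94} C. A. Fuchs and C. M. Caves. Ensemble-dependent bounds for accessible information in quantum mechanics. \emph{Phys. Rev. Lett.}, 73:3047, 1994.
\bibitem{GM00} R. D. Gill and S. Massar. State estimation for large ensembles. \emph{Phys. Rev. A}, 61:042312, 2000.
\bibitem{GSV05} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4):1261--1282, 2005.
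\bibitem{MP18} A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Trans. Inf. Theory}, 64(8), 2018.
\bibitem{MBP24} A. Mandal, S. Brandsen, and H. D. Pfister. Polar codes for CQ channels: Decoding via belief-propagation with quantum messages. arXiv:2401.07167.
\bibitem{MPPR26} A. Mandal, C. Piveteau, H. D. Pfister, and J. M. Renes. Efficient capacity-achieving entanglement generation with application to pure-loss Bosonic channels. arXiv:2610.03674.
\bibitem{PR22} C. Piveteau and J. M. Renes. Quantum message-passing algorithm for optimal and efficient decoding. arXiv:2109.08170.
\bibitem{R17} J. M. Renes. Belief propagation decoding of quantum channels by passing quantum messages. arXiv:1607.04833.
\bibitem{SSSH13} M. Seidl, A. Schenk, C. Stierstorfer, and J. B. Huber. Polar-coded modulation. \emph{IEEE Trans. Commun.}, 61(10), 2013.
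\bibitem{Sen11} P. Sen. Achieving the Han-Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802.
\bibitem{Shor04} P. W. Shor. The adaptive classical capacity of a quantum channel, or information capacities of three symmetric pure states in three dimensions. arXiv:quant-ph/0206058.
\bibitem{S26} M. Sirotin et al. Quantum advantage in sensing and imaging through coherent nuisance suppression. arXiv:2611.05868, Lemma S4.2.
\bibitem{T12} P. Trifonov. Efficient design and decoding of polar codes. \emph{IEEE Trans. Commun.}, 60(11), 2012.
\bibitem{WG13} M. M. Wilde and S. Guha. Polar codes for classical-quantum channels. \emph{IEEE Trans. Inf. Theory}, 59(2):1175--1187, 2013.
\bibitem{WLH13} M. M. Wilde, O. Landon-Cardinal, and P. Hayden. Towards efficient decoding of classical-quantum polar codes. In \emph{Proc. TQC}, 2013. arXiv:1302.0398.
\end{thebibliography}

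\appendix

\section{Strictness of the Inequalities}

Here we prove Theorem~\ref{thm:main}(c). The inequalities $I_p(\Wacc)\le I_p(\WB)\le I_p(W)$ are those of Refs.~\cite{H73,FC94}. We derive them in a form that shows when equality holds. If $\rho_0$ and $\rho_1$ commute, measuring in a common eigenbasis gives $I_p(\Wacc)=I_p(W)$, so all three agree.

\subsection{Comparison with the Holevo information}

Let $\lambda_a$ be the eigenvalues of $\rho_s$, and let $\Delta_{ab}$ be the entries of $\Delta$ in an eigenbasis. Then
\[
J(s)=\sum_{a,b}\frac{2|\Delta_{ab}|^2}{\lambda_a+\lambda_b},\qquad
-(\ln2)\frac{d^2}{ds^2}I_s(W)=\sum_{a,b}|\Delta_{ab}|^2\,\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b},
\]
where the last quotient means $1/\lambda_a$ if $\lambda_a=\lambda_b$. The logarithmic mean of two distinct positive numbers is strictly less than their arithmetic mean. If $[\rho_s,\Delta]=[\rho_0,\rho_1]\ne0$, then some $\Delta_{ab}$ with $\lambda_a\ne\lambda_b$ is nonzero. The second sum then strictly exceeds the first for every $s\in(0,1)$. Integrating as in (\ref{eq:green}) gives $I_p(\WB)<I_p(W)$.

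\subsection{Comparison with the accessible information}

Let $\{\Lambda_y\}$ be a finite POVM that attains $I_p(\Wacc)$, and let $V$ be the induced channel. Delete zero elements and merge outcomes with equal likelihood ratios. This does not change the mutual information. For every $s\in(0,1)$, the numbers
\[
f_s(y)\equiv\frac{\Tr\{\Lambda_y\Delta\}}{\Tr\{\Lambda_y\rho_s\}}
\]
are then distinct. Put $\hat f_s\equiv\sum_yf_s(y)\Lambda_y$. Since $J_V(s)=\Tr\{\Delta\hat f_s\}=\sum_yf_s(y)^2\Tr\{\Lambda_y\rho_s\}$, expanding and using (\ref{eq:sld}) gives
\[
J(s)-J_V(s)=\Tr\big\{\rho_s(\hat f_s-L_s)^2\big\}
+\sum_y\Tr\big\{\rho_s(f_s(y)-\hat f_s)\Lambda_y(f_s(y)-\hat f_s)\big\}\ge0 .
\]

Suppose that $I_p(V)=I_p(\WB)$. By (\ref{eq:green}) and continuity, $J_V(s)=J(s)$ for all $s\in(0,1)$. As $\rho_s>0$, this forces $\hat f_s=L_s$ and $\Lambda_y(f_s(y)-L_s)=0$. The $\Lambda_y$ are thus supported on different eigenspaces of $L_s$. They sum to the identity, so they are its spectral projectors.

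Take $y\ne y'$ and let $C(s)\equiv\Lambda_y\rho_s\Lambda_{y'}$. Equation (\ref{eq:sld}) gives
\[
C'(s)=\tfrac12\big(f_s(y)+f_s(y')\big)C(s).
\]
Now $C$ is affine in $s$, and $\frac d{ds}f_s(y)=-f_s(y)^2$. Differentiating once more yields
\[
0=C''(s)=-\tfrac14\big(f_s(y)-f_s(y')\big)^2C(s).
\]
Hence $C(s)=0$, and $\rho_s$ commutes with $L_s$. It then commutes with $\Delta=\rho_sL_s$, which means that $[\rho_0,\rho_1]=0$. So $I_p(\Wacc)<I_p(\WB)$ for every noncommuting pair.

\end{document}
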